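\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\F}{\bar{\mathcal F}_\rho}
\newcommand{\U}{\mathcal U_\rho}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\Zf}{\mathcal Z_f}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}

\title{A short proof of robust asymptotic stability\\ for predictive stability filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive stability filters modify a proposed input so that the constraints are met and a predicted cost decreases. Didier, Zanelli, Wabersich and Zeilinger analyzed such a filter for continuous nonlinear systems with compact constraint and disturbance sets. In this paper, we give a short, self-contained proof of their robust asymptotic stability theorem. A single scalar recursion yields explicit transient and gain bounds for all admissible initial warmstarts and all feasible inputs, without an input-to-state Lyapunov theorem or a comparison lemma. For solutions in the admissible set, these bounds need only part of the original assumptions. For invariance of that set, we use the same feasibility conditions as the original proof. One of them is treated there as automatic, and an example shows that it has to be assumed.
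\end{abstract}

\noindent\textit{Keywords:} Robust Model Predictive Control, Safety Filters, Input-to-State Stability, Recursive Feasibility

\section{Introduction}
A predictive safety filter sits between a system and a source of inputs that carries no guarantees, such as a human operator or a learning algorithm. It accepts an input if the input can be continued to a safe predicted trajectory, and changes it otherwise, see, e.g., \citet{Wabersich2021}.

Safe trajectories may still oscillate or settle far from the desired operating point. The predictive stability filter of \citet{Didier2024} therefore also requires a model predictive control (MPC) cost to decrease relative to a warmstart input sequence. Their main result, Theorem~12, states that the set of admissible state-warmstart pairs is robustly invariant, and that the origin is robustly asymptotically stable on this set for a prescribed set of disturbances.

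In this work, we prove the stability estimate directly. To bound the cost at time $k$, we choose a number $t$ that dominates both the effect of one disturbance and the initial cost divided by $k+1$. Each step after the first either lowers the cost by $t$ or ends below a level that depends only on $t$. Since the initial cost is at most $(k+1)t$, the cost at time $k$ is bounded by a function of $t$ alone. This is already the required estimate.

\subsection{Related work and contribution}
The analysis of \citet{Didier2024} adapts that of suboptimal MPC by \citet{Allan2017}, and we take the extended state and the warmstart rule from these papers. It bounds the cost from both sides, bounds the norm of the warmstart by a function of the state, and composes five moduli of continuity into a dissipation inequality. It then invokes the theorem that an input-to-state (ISS) Lyapunov function implies robust asymptotic stability. The usual proofs of that theorem, see \citet{Jiang2001} and \citet[Theorem~3]{Sontag2021}, in turn construct an invariant sublevel set and obtain the transient bound from a scalar comparison system.

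Among later works, the closest is \citet{Milios2024}. They analyze a related filter without disturbances and discuss a tube-based robust extension in a remark. They bound the cost of the warmstart by a function of the state, as we do, but derive this from the warmstart norm bound of \citet{Allan2017}. \citet{Didier2025} stabilize a target set with a different scheme, and \citet{Tatarenko2026} filter linear receding-horizon games with an explicit quadratic Lyapunov function. We know of no later proof of the theorem considered here.

Our ingredients are classical. The distinction between states that are large and small relative to the disturbance goes back to \citet{Sontag1989}. Accumulating a fixed decrement to bound a hitting time is used, e.g., by \citet{Grimm2005} in MPC and by \citet{Mironchenko2018} for ISS. Majorizing a modulus of continuity by a $\Kinf$ function is also standard. Our contribution is to let the decrement depend on the time of evaluation, so that stability, attraction and the disturbance gain follow from one inequality. With respect to \citet{Didier2024}, the proof \textit{i)} needs no ISS Lyapunov theorem, comparison system or bound on the warmstart norm, \textit{ii)} uses a single modulus of continuity, and \textit{iii)} gives the transient and gain bounds in closed form.

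Two points in the original argument need care. First, its warmstart bound and its strict decrease can fail at an admissible initial pair. Our proof covers these pairs. Second, its invariance argument takes for granted that every feasible input sequence is itself an admissible warmstart. This holds under the usual MPC decrease condition, but it does not follow from the printed assumptions, and without it the invariance claim can be false. We therefore state it as Assumption~\ref{as:feas}(c). It is not used for the stability estimate, so we obtain the full conclusion of the original theorem in every case in which its invariance claim is true.

Sections~\ref{sec:prelim} and~\ref{sec:filter} recall the setting and the filter. Section~\ref{sec:main} contains the theorem and its proof, and Section~\ref{sec:ex} gives an example for each of the two points above.

\subsection{Notation}
We write $(x,y)$ for stacked vectors and $\|\cdot\|$ for the Euclidean norm. An input sequence $\bu=(u_0,\dots,u_{N-1})$ is treated as a stacked vector; another choice of norm would only change constants. For a disturbance signal, $\|\bw\|:=\sup_j\|w_j\|$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero, and $\Kinf$ of the unbounded ones. A function $\beta(r,k)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $r$ and decreases to zero in $k$.

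\section{Preliminaries}\label{sec:prelim}
We study the system
\begin{equation}
x^+=f(x,u,w),\qquad f(0,0,0)=0,
\end{equation}
with state $x\in\mathbb R^{n_x}$, input $u\in\mathbb R^{n_u}$ and disturbance $w\in\W\subset\mathbb R^{n_w}$, under the constraint $(x,u)\in\mathcal Z$. The sets $\W$ and $\mathcal Z$ are compact and contain the origin.

Fix a horizon $N\ge1$, tightened constraint sets $\Omega_0,\dots,\Omega_{N-1}\subseteq\mathcal Z$ and a terminal set $\Zf$. A pair $(x,\bu)$ determines the nominal prediction $z_0=x$, $z_{i+1}=f(z_i,u_i,0)$. The pairs that a predictive safety filter accepts form the set
\begin{equation}
\D:=\{(x,\bu)\mid (z_i,u_i)\in\Omega_i \text{ for } 0\le i<N,\ z_N\in\Zf\}.
\end{equation}

\section{Predictive stability filter}\label{sec:filter}
In this section, we recall the filter of \citet{Didier2024}. It is built from the cost
\begin{equation}\label{eq:V}
V(x,\bu):=\sum_{i=0}^{N-1}l(z_i,u_i)+m(z_N)
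\end{equation}
and two functions $\xi_c(x,\bu,w)$ and $\xi_f(x,\bu)$ that return input sequences. Typically, $\xi_c$ shifts the previous sequence and corrects it for the disturbance, while $\xi_f$ rolls out a terminal controller.

\begin{assum}[Dynamics and costs]\label{as:cost}
The maps $f,l,m$ are continuous, $m\ge0$, and $l(0,0)=m(0)=0$. For some $\alpha_l\in\Kinf$, the bound $l(x,u)\ge\alpha_l(\|(x,u)\|)$ holds on every $\Omega_i$.
\end{assum}

\begin{assum}[Sets and candidates]\label{as:design}
The sets $\Omega_i$ and $\Zf$ are compact, $0\in\operatorname{int}\Zf$, the map $\xi_c$ is continuous, and $V(x,\xi_f(x,\bu))\le m(x)$ whenever $x\in\Zf$.
\end{assum}

These are Assumptions 1, 2, 9(1), 9(5) and the continuity part of 9(2) in \citet{Didier2024}. We abbreviate the cost of the next candidate by
\begin{equation}
G(x,\bv,w):=V\big(x^+,\xi_c(x^+,\bv,w)\big),\qquad x^+=f(x,v_0,w).
\end{equation}
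Fix $\rho\in[0,1)$. Given the state $x$ and a warmstart $\bu$, the filter chooses a sequence $\bv$ in
\begin{equation}\label{eq:U}
\U(x,\bu):=\{\bv\mid (x,\bv)\in\D,\ G(x,\bv,0)\le V(x,\bu)-(1-\rho)\,l(x,u_0)\},
\end{equation}
for instance by minimizing the distance from $v_0$ to a proposed input. It applies $v_0$, observes $x^+$ and $w$, and takes $\xi(x^+,\bv,w)$ as the next warmstart. Here $\xi$ equals $\xi_c$ if $x^+\notin\Zf$. If $x^+\in\Zf$, it is whichever of $\xi_c$ and $\xi_f$ has the lower cost $V(x^+,\cdot)$, with ties going to $\xi_f$. By this rule and Assumption~\ref{as:design}, the pair $s^+=(x^+,\xi(x^+,\bv,w))$ satisfies
\begin{equation}\label{eq:switch}
V(s^+)\le G(x,\bv,w),\qquad\text{and}\qquad V(s^+)\le m(x^+)\ \text{ if } x^+\in\Zf .
\end{equation}

\section{Main theoretical result}\label{sec:main}
We first describe the closed loop and the conditions for recursive feasibility. We then collect the consequences of continuity in one proposition and prove the theorem.

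\begin{defn}[Admissible state-warmstart pairs]
The admissible set is $\F:=\{(x,\bu)\in\D\mid\U(x,\bu)\ne\emptyset\}$.
\end{defn}

To cover every objective and every feasible, possibly suboptimal, choice of the filter, the extended state $s=(x,\bu)\in\F$ evolves by the difference inclusion
\begin{equation}\label{eq:H}
s^+\in H_\rho(s,w):=\{(x^+,\xi(x^+,\bv,w))\mid \bv\in\U(s),\ x^+=f(x,v_0,w)\}.
\end{equation}
A \emph{solution in $\F$} is a sequence $s_0,\dots,s_k\in\F$, $k\ge0$, with $s_{j+1}\in H_\rho(s_j,w_j)$ and $w_j\in\W$ for $j<k$. The set $\F$ is \emph{robustly positively invariant} if $H_\rho(s,w)\subseteq\F$ for all $s\in\F$ and $w\in\W$. In that case the filter is recursively feasible, and every solution starting in $\F$ is a solution in $\F$.

\begin{defn}[Robust asymptotic stability]
The origin is robustly asymptotically stable for \eqref{eq:H} with region of attraction $\F$ if this set is closed and robustly positively invariant, and there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all solutions in $\F$ obey
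\begin{equation}\label{eq:ras}
\|s_k\|\le\beta(\|s_0\|,k)+\gamma(\|\bw\|).
\end{equation}
\end{defn}

\begin{assum}[Feasibility]\label{as:feas}
For all $(x,\bu)\in\F$ and $w\in\W$, with $x^+=f(x,u_0,w)$:
\begin{enumerate}
\item[(a)] $(x^+,\xi_c(x^+,\bu,w))\in\F$;
\item[(b)] $(x^+,\xi_f(x^+,\bu))\in\F$ if $x^+\in\Zf$;
\item[(c)] $(x,\bv)\in\F$ for every $\bv\in\U(x,\bu)$.
\end{enumerate}
\end{assum}

These are the three facts on which the invariance argument of \citet{Didier2024} rests. Item (a) is their Assumption~9(2). Item (b) is their Assumption~9(4), recursive feasibility of $\xi_f$ on $\Zf$, in the form in which their proof applies it. Item (c) is asserted in the first paragraph of that proof, and Section~\ref{sec:ex2} shows that it cannot be omitted. It is automatic under the usual MPC decrease condition $G(x,\bv,0)\le V(x,\bv)-l(x,v_0)$ on $\D$, since then $\bv\in\U(x,\bv)$ and $\F=\D$. Their Assumption~9(3) is not needed below.

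\begin{prop}\label{prop:sigma}
Under Assumptions~\ref{as:cost} and~\ref{as:design}, the set $\F$ is compact, and there is $\sigma\in\Kinf$ such that, for all $s=(x,\bu)\in\D$ and $w\in\W$,
\begin{subequations}
\begin{gather}
\alpha_l(\|s\|/\sqrt N)\le V(s)\le\sigma(\|s\|),\label{eq:a}\\
G(s,w)\le G(s,0)+\sigma(\|w\|),\label{eq:b}\\
m(x)\le\sigma(\|x\|)\ \text{ if }x\in\Zf,\qquad V(s)\le\sigma(\|x\|)\ \text{ if }x\notin\Zf.\label{eq:c}
\end{gather}
\end{subequations}
\end{prop}

\begin{proof}
The set $\D$ is closed and bounded. The triples $(x,\bu,\bv)$ with $(x,\bu)\in\D$ and $\bv\in\U(x,\bu)$ thus form a compact set, and $\F$ is a projection of it. The lower bound in \eqref{eq:a} holds because all terms of \eqref{eq:V} are nonnegative and $\|(z_i,u_i)\|\ge\|s\|/\sqrt N$ for some $i<N$.

Let $\omega(r)$ be the supremum of $|g(a)-g(b)|$ over $\|a-b\|\le r$, where $g$ is any of $V$ on $\D\cup\{0\}$, $m$ on $\Zf$, and $G$ on $\D\times\W$. These are continuous functions on compact sets, so $\omega$ is finite, nondecreasing, and tends to $0$ as $r\to0$. Since $V$ is bounded on $\D$ and $0\in\operatorname{int}\Zf$, there is $C>0$ with $V(s)\le C\|x\|$ for all $s\in\D$ with $x\notin\Zf$. Set
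\[
\sigma(0):=0,\qquad \sigma(r):=Cr+\frac1r\int_r^{2r}\omega(\tau)\,d\tau=Cr+\int_1^2\omega(r\tau)\,d\tau\quad(r>0).
\]
Then $\sigma\in\Kinf$ and $\sigma(r)\ge Cr+\omega(r)$. As $V(0)=m(0)=0$, the upper bounds follow.
\end{proof}

We can now state and prove the main result.

\begin{thm}[Robust asymptotic stability]\label{thm:main}
Let Assumptions~\ref{as:cost} and~\ref{as:design} hold and let $\rho\in[0,1)$. With $\sigma$ from Proposition~\ref{prop:sigma} and $\alpha:=(1-\rho)\alpha_l$, define $\kappa\in\Kinf$ by
\[
\kappa(t):=\sqrt N\,\alpha_l^{-1}\big(3t+\sigma(\alpha^{-1}(2t))\big).
\]
\begin{enumerate}
\item[(i)] Every solution in $\F$ satisfies \eqref{eq:ras} with
\[
\beta(r,k)=\kappa\Big(\frac{\sigma(r)}{k+1}\Big),\qquad\gamma(r)=\kappa(\sigma(r)).
\]
\item[(ii)] If Assumption~\ref{as:feas} also holds, then $\F$ is robustly positively invariant, so the filter is recursively feasible for all disturbances in $\W$.
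\end{enumerate}
Whenever $\F$ is robustly positively invariant, and in particular in case (ii), the origin is robustly asymptotically stable for \eqref{eq:H} with region of attraction $\F$.
\end{thm}

\begin{proof}
We begin with (ii). Let $(x,\bu)\in\F$, $\bv\in\U(x,\bu)$ and $w\in\W$. By item (c), $(x,\bv)\in\F$. Items (a) and (b), applied to this pair, show that the successor lies in $\F$ whichever candidate $\xi$ selects.

For (i), fix a solution $s_0,\dots,s_k$ in $\F$. Let $x_j$ be the state component of $s_j$, write $V_j:=V(s_j)$, and put
\[
t:=\max\Big\{\frac{\sigma(\|s_0\|)}{k+1},\ \sigma(\|\bw\|)\Big\},\qquad r:=\alpha^{-1}(2t).
\]
We have
\begin{subequations}
\begin{align}
V_0&\le(k+1)t,\label{eq:1}\\
V_{j+1}&\le V_j-\alpha(\|x_j\|)+t &&(0\le j<k),\label{eq:2}\\
V_j&\le\sigma(\|x_j\|) &&(1\le j\le k).\label{eq:3}
\end{align}
\end{subequations}
Indeed, \eqref{eq:1} follows from \eqref{eq:a}, and \eqref{eq:3} from \eqref{eq:switch} and \eqref{eq:c}. For \eqref{eq:2}, let $\bv\in\U(s_j)$ be the sequence chosen at time $j$. Then \eqref{eq:switch}, \eqref{eq:b}, and \eqref{eq:U} with Assumption~\ref{as:cost} give, in this order,
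\[
V_{j+1}\le G(x_j,\bv,w_j)\le G(x_j,\bv,0)+t\le V_j-\alpha(\|x_j\|)+t .
\]

Let $1\le j<k$. If $\|x_j\|\ge r$, then \eqref{eq:2} gives $V_{j+1}\le V_j-t$. Otherwise \eqref{eq:2} and \eqref{eq:3} give $V_{j+1}\le\sigma(r)+t$. Hence
\begin{equation}\label{eq:rec}
V_{j+1}\le\max\{V_j-t,\ \sigma(r)+t\}.
\end{equation}
If $k\ge1$, then $V_1\le V_0+t\le(k+2)t$, and $k-1$ applications of \eqref{eq:rec} yield
\[
V_k\le\max\{V_1-(k-1)t,\ \sigma(r)+t\}\le3t+\sigma(r).
\]
The bound $V_k\le 3t+\sigma(r)$ also holds for $k=0$, by \eqref{eq:1}. The lower bound in \eqref{eq:a} now gives
\[
\|s_k\|\le\kappa(t)=\max\{\beta(\|s_0\|,k),\ \gamma(\|\bw\|)\},
\]
which proves (i). Since $\kappa,\sigma\in\Kinf$, we have $\beta\in\mathcal{KL}$ and $\gamma\in\Kinf$. As $\F$ is closed, the last assertion follows.
\end{proof}

The recursion \eqref{eq:rec} starts at time $1$, so nothing beyond admissibility is asked of the initial warmstart. Like the original theorem, Theorem~\ref{thm:main} does not require $\W$ to be small or $\xi_f$ to be continuous. We do not claim that the decay rate given by $\beta$ is sharp.

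\begin{rem}
The proof also covers the variant in \citet[Remark~13]{Didier2024}. Suppose that the $\Omega_i$ are only closed, the inputs in them are bounded, and $f,l,m,\xi_c$ are globally Lipschitz. Then $V$ and $G$ are Lipschitz, and $\|\bu\|/\|x\|$ is bounded over the pairs in $\D$ with $x\notin\Zf$. Thus \eqref{eq:a}--\eqref{eq:c} hold with a linear $\sigma$. The set $\F$ is closed, being the projection of a closed set along the bounded variable $\bv$. The proof of Theorem~\ref{thm:main} is unchanged.
\end{rem}

\section{Examples}\label{sec:ex}
In this section, we justify the two comments on the original argument made in the introduction. The proof above does not depend on them. Both examples use the scalar system $x^+=u+w$ and $\xi_f\equiv0$.

\subsection{The cost need not decrease in the first step}
Take $N=2$, $\W=[-1,1]$, $\Zf=[-2,2]$ and $\mathcal Z=\Omega_0=\Omega_1=[-2,2]\times[-1,1]$, with
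\[
l(x,u)=x^2+u^2,\qquad m(x)=x^2,\qquad \xi_c(x,\bv,w)=(v_1,0).
\]
Then $V(x,\bu)=x^2+2u_0^2+2u_1^2$ and $G(x,\bv,0)=v_0^2+2v_1^2=V(x,\bv)-l(x,v_0)$. Hence $\F=\D=[-2,2]\times[-1,1]^2$, and all assumptions of this paper and of \citet{Didier2024} hold.

The admissible pair $s=(0,(0,\tfrac12))$ has zero state and a nonzero warmstart, so the warmstart bound in their Proposition~11 fails at $s$. Moreover, $\bv=(1/\sqrt2,0)$ belongs to $\U(s)$. For $w=0$ it leads to $s^+=(1/\sqrt2,(0,0))$, and $V(s^+)=V(s)=\tfrac12$. Thus $V$ does not decrease strictly and is not an ISS Lyapunov function on $\F$. Theorem~\ref{thm:main} applies nonetheless.

\subsection{Feasible sequences need not be admissible warmstarts}\label{sec:ex2}
Take $N=1$, $\W=[0,1]$, $\Zf=[-5,1]$ and $\mathcal Z=\Omega_0=(\Zf\times\{0\})\cup\{(2,-5),(2,1)\}$, with
\[
l(x,u)=|x|+|u|,\qquad m(x)=|x|,\qquad \xi_c(x,v,w)=2\max\{v,0\}.
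\]
Then $\D=\Omega_0$, $V(x,u)=|x|+2|u|$, and Assumptions~\ref{as:cost} and~\ref{as:design} hold with $\alpha_l(r)=r$. We compute
\begin{gather*}
G(x,0,0)=0,\qquad G(2,-5,0)=G(2,1,0)=5,\\
V(2,-5)-l(2,-5)=5,\qquad V(2,1)=4 .
\end{gather*}
For every $\rho\in[0,1)$, it follows that $\U(2,-5)=\{-5,1\}$, $\U(2,1)=\emptyset$ and $\F=\D\setminus\{(2,1)\}$.

From any $(x,u)\in\F$, applying $u$ and either candidate leads to $(u+w,0)\in\Zf\times\{0\}\subseteq\F$. Also, $G(x,u,0)=V(x,u)-l(x,u)$ on $\F$. Hence Assumption~\ref{as:feas}(a) and (b) hold, as does all of Assumption~9 in \citet{Didier2024}, with $\Zf\times\{0\}$ as the invariant set in its item (4).

However, at the admissible pair $(2,-5)$ the filter may choose $v=1$, and a projection objective does so if the proposed input is $1$. The disturbance $w=\tfrac12$ then gives $x^+=\tfrac32$, where no input satisfies the constraints. Recursive feasibility therefore cannot be proved if Assumption~\ref{as:feas}(c) is simply dropped.

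\section{Conclusion}
We have given an elementary proof of robust asymptotic stability for the predictive stability filter of \citet{Didier2024}. Choosing the decrement according to the time of evaluation reduces the analysis to the recursion \eqref{eq:rec}, which gives explicit bounds for all solutions in the admissible set under part of the original assumptions. Invariance of that set follows from the three feasibility conditions used in the original proof, one of which has to be stated as an assumption.

\end{document}
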